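# For stabilizable delay-difference equations, global asymptotic stability on $L^\infty\times\mathbb R^n$ is uniform in every closed loop if and only if the equation is deadbeat

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brivadis, Chaillet, Mironchenko and Wirth proved that global asymptotic stability (GAS) on $L^\infty\times\mathbb R^n$ is always uniform for retarded systems with finitely many discrete delays. We determine how far this extends to neutral systems with such delays. Consider a locally Lipschitz delay-difference equation that can be made GAS by retarded dynamic feedback. We prove that all its GAS closed loops are uniformly GAS if and only if it is deadbeat, that is, it forgets its initial history in finite time. For systems in Hale's form with a linear difference operator, local asymptotic stability on $L^\infty\times\mathbb R^n$ is always uniform and forces the operator to be exponentially stable. Yet every exponentially stable operator that is not deadbeat admits a smooth, globally Lipschitz right-hand side, with additional discrete delays, for which GAS holds and is not uniform.

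## I. Introduction

An equilibrium is globally asymptotically stable (GAS) when it is stable and attracts each solution. It is uniformly so (UGAS) when the flow satisfies
$$\|\Phi_t\xi\|\le\beta(\|\xi\|,t)$$
for some $\beta\in\mathcal{KL}$. Uniformity is what converse Lyapunov theorems require [11], [14]. For autonomous ordinary differential equations, it comes for free.

For retarded systems on the space of continuous functions, UGAS is equivalent to GAS together with bounded reachability sets (BRS) [9]. In particular, GAS is uniform when the right-hand side is globally Lipschitz. The BRS assumption cannot be dropped [13], [3]. Brivadis, Chaillet, Mironchenko and Wirth [1] discovered that, with finitely many discrete delays, the difficulty disappears on $L^\infty\times\mathbb R^n$: forward completeness gives BRS, and GAS gives UGAS. The first of these implications has since been extended to some systems with distributed delays [5].

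In [1], the larger state space matters only during the first delay interval, after which the state is continuous. In a neutral system, discontinuities can last forever. Does $L^\infty\times\mathbb R^n$ still make stability uniform?

Two obstacles are visible in the literature. First, a linear neutral system whose difference operator is not exponentially stable can be asymptotically stable on $L^2\times\mathbb R^n$ without being uniformly so [15]. Second, when the operator is exponentially stable, the classical compactness argument needs bounded sets to have bounded orbits [6] (see [4] for counterexamples in the abstract theory of dissipative systems).

In this paper, *we show that, for linear difference operators, $L^\infty\times\mathbb R^n$ removes the first obstacle. For stabilizable difference equations, linear or not, we show that it removes the second one in every closed loop exactly when the equation is deadbeat.* For example, for every $a\in(0,1)$, however small, there is a scalar equation
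$$\frac{d}{dt}\big(x(t)+ax(t-1)\big)=f\big(x(t),x(t-1),x(t-2)\big),$$
with $f$ smooth and globally Lipschitz, that is GAS and BRS but not UGAS. This holds both on $L^\infty\times\mathbb R$ and on continuous functions. Thus the theorem of [9] also fails for neutral systems, even with a strongly stable difference operator. We know of no earlier example of this kind.

Our counterexamples build on a classical fact: fast switching can approach averaged behaviors that no ordinary signal realizes [16]. Its infinite-horizon aspects are studied for differential inclusions in [8]. Here there is no input to switch, so the oscillation is stored in the initial history and carried along by the difference equation.

Section II sets up the framework. Section III treats nonlinear difference equations, and Section IV treats systems in Hale's form.

*Notation.* The Euclidean norm is $|\cdot|$, and $\mathcal{KL}$ is the usual class of comparison functions. Given delays $0<\theta_1<\dots<\theta_p$ and a signal $y$, we write $\mathbf y(t)=(y(t-\theta_k))_{1\le k\le p}$, and $y_t=y(t+\cdot)$ on $[-\theta_p,0]$. Relations between measurable functions hold almost everywhere. We fix a smooth $\rho:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. We set $b(w)=4(1-\rho(w-1))$, so that $b(w)=4$ for $w\le2$ and $b(w)=0$ for $w\ge3$.

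## II. Neutral systems in $L^\infty\times\mathbb R^n$

All maps defining a system are assumed to be locally Lipschitz and to vanish at the origin. Consider first the difference equation
$$x(t)=g(u(t),\mathbf x(t)).\tag{DE}$$
A history $\phi\in L^\infty(-\theta_p,0)$ and a continuous input $u$ determine a unique solution $x(\cdot;\phi,u)$ on $\mathbb R_+$.

Let $\Sigma_T$ be the finite set of sums of delays, repetitions allowed, that do not exceed $T+\theta_p$. Induction over intervals of length $\theta_1$ gives the following estimate. For histories bounded by $r$ and inputs bounded by $r$ on $[0,T]$, the solutions are bounded on $(0,T)$ by some $C=C(r,T)$, and there
$$|x(t;\phi,u)-x(t;\psi,\tilde u)|\le C\max_{[0,T]}|u-\tilde u|+C\sum_{s\in\Sigma_T}|(\phi-\psi)(t-s)|.\tag{1}$$
Here $\phi-\psi$ is extended by zero outside $(-\theta_p,0)$.

All our systems can be written in the coupled form (cf. [10])
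$$\dot z(t)=F(z(t),\mathbf y(t)),\qquad y(t)=G(z(t),\mathbf y(t)).\tag{CDS}$$
The state $(y_t,z(t))$ belongs to $\mathcal X^\infty=L^\infty(-\theta_p,0)\times\mathbb R^n$, with the maximum of the two norms. The choice $G(z,v)=z$ gives the input-free systems of [1].

The method of steps yields a unique maximal solution, with $z$ locally absolutely continuous. If its existence time is finite, then $z$ is unbounded. We denote the flow by $\Phi_t$ and put
$$R(r,t)=\sup\{\|\Phi_t\xi\|:\|\xi\|\le r\},$$
with $R(r,t)=\infty$ if one of these solutions does not exist at time $t$.

**Definition II.1.** System (CDS) is:

- *forward complete (FC)* if all solutions exist on $\mathbb R_+$;
- *BRS* if $R(r,\cdot)$ is locally bounded for every $r$;
- *uniformly globally bounded (UGB)* if $R(r,\cdot)$ is bounded for every $r$;
- *locally stable (LS)* if $\sup_tR(r,t)\to0$ as $r\to0$;
- *locally attractive (LA)* if $\Phi_t\xi\to0$ for all $\xi$ near $0$;
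- *GAS* if it is LS and $\Phi_t\xi\to0$ for all $\xi$;
- *uniformly asymptotically stable (UAS)* if, for some $\beta\in\mathcal{KL}$, we have $R(r,t)\le\beta(r,t)$ for all $t$ and all small $r$;
- *UGAS* if this estimate holds for all $t$ and all $r$.

The first lemma and its proof are taken from [1], with only notational changes.

**Lemma II.2.** *System (CDS) is FC if and only if $\dot z=F(z,v)$ is forward complete for all inputs $v\in L^\infty_{\rm loc}$. In that case, (CDS) is BRS.*

*Proof.* Suppose that a solution of $\dot z=F(z,v)$ escapes at time $T$. Take $\delta>0$ smaller than $T$, $\theta_1$ and all gaps between delays. Choose $\phi$ with $\phi(s-\theta_k)=v_k(T-\delta+s)$ for $s\in(0,\delta)$ and all $k$. The solution of (CDS) from $(\phi,z(T-\delta))$ escapes at time $\delta$.

Conversely, by [11, Proposition 5.1], the solutions of a forward complete equation $\dot z=F(z,v)$ are uniformly bounded when time, initial states and input values range over bounded sets. Hence $R(r,\cdot)$ is bounded on $[0,\theta_1]$ for every $r$. Iteration gives BRS. ∎

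To describe rapidly oscillating histories, we use the averaged system
$$\dot z=\tfrac12F(z,\mathbf y^+)+\tfrac12F(z,\mathbf y^-),\qquad y^\pm=G(z,\mathbf y^\pm),\tag{AVG}$$
which is again of the form (CDS).

By Dirichlet's approximation theorem, there are integers $N_j\to\infty$ with $\operatorname{dist}(N_j\theta_k,\mathbb Z)\to0$ for every $k$. Let $\chi_j(t)=1$ if the fractional part of $N_jt$ is less than $1/2$, and $\chi_j(t)=0$ otherwise. Then
$$\chi_j\to\tfrac12\ \text{ weakly}^*,\qquad \chi_j-\chi_j(\cdot-\theta_k)\to0\ \text{ in }L^1_{\rm loc}.\tag{2}$$

**Lemma II.3.** *Let $(y^+,y^-,z)$ solve (AVG) on $[0,T]$, and put $\tilde y^j=\chi_jy^++(1-\chi_j)y^-$. Let $(y^j,z^j)$ be solutions of (CDS) whose initial states are uniformly bounded, with $z^j(0)\to z(0)$ and $y^j-\tilde y^j\to0$ in $L^1(-\theta_p,0)$. Then, for large $j$, these solutions exist and are uniformly bounded on $[0,T]$. Moreover, $z^j\to z$ uniformly on $[0,T]$, and $y^j-\tilde y^j\to0$ in $L^1(-\theta_p,T)$.*

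*Proof.* Assume the conclusion up to time $t_0<T$, and let $t_1=\min(T,t_0+\theta_1)$. Put $v^j=\chi_j\mathbf y^++(1-\chi_j)\mathbf y^-$. On $(t_0,t_1)$ the signals $\mathbf y^j$ are uniformly bounded, and $\mathbf y^j-v^j\to0$ in $L^1$ by (2). Since $\chi_j$ takes only the values $0$ and $1$,
$$F(z,v^j)=\chi_jF(z,\mathbf y^+)+(1-\chi_j)F(z,\mathbf y^-),\qquad G(z,v^j)=\tilde y^j.$$
By (2), the functions $t\mapsto\int_{t_0}^t(F(z,\mathbf y^j)-\dot z)$ tend to zero pointwise. They are equi-Lipschitz, so the convergence is uniform.

Grönwall's inequality, applied as long as $|z^j-z|\le1$, shows that $z^j$ exists on $[t_0,t_1]$ for large $j$ and tends uniformly to $z$. Finally, $y^j-\tilde y^j=G(z^j,\mathbf y^j)-G(z,v^j)$ is uniformly bounded and tends to zero in $L^1(t_0,t_1)$. ∎

**Remark II.4.** Lemma II.3 has two consequences.

(a) Taking $y^+=y^-$ gives continuous dependence on uniformly bounded histories in the $L^1$ distance. Together with (1) applied to $G$, it also shows that $\Phi_T$ has an open domain and is continuous in $\mathcal X^\infty$.

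(b) Take the initial states $(\tilde y^j_0,z(0))$. If a solution of (AVG) has $\|y_0^\pm\|_\infty\le r$ and $|z(0)|\le r$, then
$$|z(t)|\le R(r,t)\tag{3}$$
as long as it exists. If (CDS) is BRS, this solution is therefore global.

The next lemma uses the size of $L^\infty$ in an essential way: any history can be grafted onto any other along a set of small measure.

**Lemma II.5.** *Let $B$ be a closed ball of $L^\infty(-\theta_p,0)$, endowed with the $L^1$ distance. Let $\phi\mapsto u^\phi$ map $B$ continuously to the continuous inputs, endowed with locally uniform convergence. Let $x^*\in L^\infty_{\rm loc}$ and $\varepsilon\ge0$. Assume that each $\phi\in B$ satisfies $|x(t;\phi,u^\phi)-x^*(t)|\le\varepsilon$ for large $t$. Then there are $\phi^*\in B$ and $N\ge0$ such that*
$$|x(t;\psi,u^{\phi^*})-x^*(t)|\le\varepsilon\quad\text{on }(N,\infty),\ \text{ for every }\psi\in B.$$

*Proof.* For $N\in\mathbb N$, let $E_N$ be the set of $\phi\in B$ for which the assumed inequality holds on $(N,\infty)$. These sets are closed by (1), and they cover the complete metric space $B$. By Baire's theorem, some $E_N$ contains a neighborhood of some $\phi^*$.

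Fix $\psi\in B$, $T>N$ and $\delta>0$. For an interval $I\subset(N,T)$, let $\phi_I$ be the history equal to $\psi$ on $\bigcup_{s\in\Sigma_T}(I-s)$ and to $\phi^*$ elsewhere. Then $\phi_I\in B$ and $\|\phi_I-\phi^*\|_{L^1}=O(|I|)$. For all sufficiently short $I$, we thus have $\phi_I\in E_N$ and, by (1),
$$|x(t;\psi,u^{\phi^*})-x(t;\phi_I,u^{\phi_I})|\le C\max_{[0,T]}|u^{\phi^*}-u^{\phi_I}|\le\delta\quad\text{on }I.$$
Cover $(N,T)$ by finitely many such intervals, then let $\delta\to0$ and $T\to\infty$. ∎

We close this section with a standard compactness argument.

**Lemma II.6.** *Let (CDS) be LS, and let $r_0>0$ be such that $R(r_0,\cdot)$ is locally bounded. Assume that, whenever $\|\xi_j\|\le r_0$ and $t_j\to\infty$, there are $s_j\ge0$ with $t_j-s_j\to\infty$ such that $(\Phi_{s_j}\xi_j)$ has a cluster point $\xi$ satisfying $\Phi_t\xi\to0$. Then (CDS) is UAS. If the assumptions hold for every $r_0$, it is UGAS.*

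*Proof.* If $R(r_0,t)\not\to0$, choose $\xi_j$ and $t_j$ with $\|\Phi_{t_j}\xi_j\|>\varepsilon>0$. Take $\delta>0$ with $R(\delta,\cdot)\le\varepsilon$, and $T$ with $\|\Phi_T\xi\|<\delta$. By continuity, $\|\Phi_{s_j+T}\xi_j\|<\delta$ for infinitely many $j$. This is a contradiction once $s_j+T\le t_j$.

So $\bar R(r,t)=\sup_{s\ge t}R(\min(r,r_0),s)$ is finite and tends to zero as $t\to\infty$. By LS, $\bar R(r,0)\to0$ as $r\to0$. Hence $\bar R$ is majorized by the $\mathcal{KL}$ function
$$re^{-t}+\int_1^2\!\!\int_0^1\bar R\big(ar,\max(t-s,0)\big)\,ds\,da.$$
In the global case, omit the truncation at $r_0$. ∎

## III. Main result

A *closed loop* of (DE) is its interconnection with a retarded system
$$\dot z(t)=f(z(t),\mathbf z(t),\mathbf x(t)),\qquad u(t)=h(z(t)),$$
of any finite dimension. It has the form (CDS) with $y=(x,z)$. The map $f$ may use finitely many delays that do not occur in $g$, and these are added to the list. Adding unused delays affects none of the properties considered here.

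**Definition III.1.** Equation (DE) is *stabilizable* if at least one of its closed loops is GAS. It is *deadbeat* if, for every locally Lipschitz input $u$ and all histories $\phi,\psi\in L^\infty$, there is $T$ such that $x(\cdot;\phi,u)=x(\cdot;\psi,u)$ on $(T,\infty)$.

The time $T$ may depend on $u$, $\phi$ and $\psi$.

**Theorem III.2.** *If (DE) is stabilizable, the following are equivalent:*

1. *(DE) is deadbeat;*
2. *every GAS closed loop of (DE) is UGAS;*
3. *every GAS closed loop of (DE) is UGB.*

*When they fail, some closed loop is GAS and BRS and satisfies $R(r,t)\to\infty$ as $t\to\infty$, for some $r>0$.*

The case $g=0$ recovers the uniformity theorem of [1]. The implication 2 ⇒ 3 is immediate. We prove 1 ⇒ 2 and then the last assertion under the assumption that 1 fails, which gives 3 ⇒ 1.

*Proof that 1 ⇒ 2.* A GAS closed loop is BRS by Lemma II.2. Consider a bounded sequence of initial states $\xi_j$, with $x$-histories $\phi^j$ and solutions $(x^j,z^j)$. The functions $z^j$ are uniformly bounded and equi-Lipschitz on compact subintervals of $\mathbb R_+$. Along a subsequence, they converge locally uniformly to a locally Lipschitz function $z$. Put $u=h(z)$.

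Apply Lemma II.5 to a ball containing all $\phi^j$, with $u^\phi\equiv u$, $x^*=x(\cdot;0,u)$ and $\varepsilon=0$. It gives $N$ such that $x(\cdot;\phi^j,u)=x^*$ on $(N,\infty)$ for every $j$.

Let $T=N+\theta_p$. By (1), $x^j=x(\cdot;\phi^j,h(z^j))$ converges to $x^*$ in $L^\infty(N,T)$ along the subsequence. Hence $(\Phi_T\xi_j)$ has a cluster point in $\mathcal X^\infty$. Lemma II.6 with $s_j=T$ gives UGAS. ∎

*Proof that 3 ⇒ 1.* Suppose that (DE) is not deadbeat. Choose a locally Lipschitz input $u^*$ and two corresponding solutions $x^\pm$ that are not eventually equal. Let $(f_0,h_0)$ define a GAS closed loop, and include $1$ among the delays.

Put $\Psi(x)=(x,|x|^2)$, and define the locally Lipschitz function $\mu^*$ by
$$\dot\mu^*(t)=-\mu^*(t)+\tfrac12\Psi(x^+(t-1))+\tfrac12\Psi(x^-(t-1)),\qquad\mu^*(0)=0.$$
Extend $u^*$ and $\mu^*$ to negative times by their values at $0$. Consider the closed loop
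$$\begin{aligned}
\dot z&=f_0(z,\mathbf z,\mathbf x),\\
\dot\mu&=-\mu+\Psi(x(t-1)),\\
\dot w&=\rho(w)(1-P)-(1-\rho(w))w,\\
u&=\rho(w)u^*(w-3)+(1-\rho(w))h_0(z),
\end{aligned}$$
where
$$P(t)=b(w(t))+2|1-w(t)+w(t-1)|+|\mu(t)-\mu^*(w(t)-3)|.$$
The variable $w$ is a clock, slowed down by the penalty $P$. The middle term of $P$ amplifies any loss of speed.

*The loop is BRS.* Regard all delayed values as inputs. The $z$-equation is forward complete by Lemma II.2 applied to $(f_0,h_0)$. The $\mu$-equation is linear in $\mu$. Finally, $\dot w=-w$ for $w\le1$ and $\dot w\le1$ for $w\ge1$. So Lemma II.2 applies to the new loop.

*Every solution enters $\{w<2\}$.* Otherwise $\dot w=1-P$ on $\mathbb R_+$, and hence
$$P(t)\ge2\int_{t-1}^tP\qquad(t\ge1).$$
By Fubini's theorem, $Q(T)=\int_1^TP$ satisfies $Q(T+1)\ge2Q(T)$ for $T\ge1$. But $Q(T)\le T+w(1)$, because $w$ is positive. Thus $Q\equiv0$, and $P=0$ on $[1,\infty)$.

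It follows that $w(t)=t+3+c$ and $\mu(t)=\mu^*(t+c)$ for $t\ge1$, with $c$ constant. Differentiating the second identity gives, for large $t$,
$$\Psi(x(t))=\tfrac12\Psi(x^+(t+c))+\tfrac12\Psi(x^-(t+c)).$$
Therefore $|\tfrac12(x^++x^-)|^2=\tfrac12(|x^+|^2+|x^-|^2)$ eventually. This means that $x^+=x^-$ eventually, a contradiction.

*The loop is GAS.* We have $\dot w\le-1$ when $1\le w\le2$. So every solution eventually stays in $\{w\le1\}$. There, $\dot w=-w$, the pair $(x,z)$ follows the GAS loop $(f_0,h_0)$, and $\mu$ is the state of a stable filter driven by $\Psi(x(t-1))$. Hence the full state tends to zero. For small initial states this description is valid from time $0$, which gives LS.

*The loop is not UGB.* Initialize (AVG) with the two $x$-histories $x_0^\pm$, with $w(s)=s+3$ for $s\le0$, and with all other data zero. By Remark II.4(b), the solution is global. While $w\ge2$, the equations for $(x^+,x^-,\mu,w)$ do not involve $z$. They are solved by the given signals $x^\pm$, together with $\mu=\mu^*$ and $w(t)=t+3$, for which $P=0$. By uniqueness and (3), $R(r,t)\ge t+3$ for some $r$ and all $t\ge0$. ∎

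## IV. GAS and UGAS for systems in Hale's form

We now consider
$$\frac d{dt}Dx_t=f(x(t),\mathbf x(t)),\qquad Dx_t=x(t)-\sum_{k=1}^pA_kx(t-\theta_k),\tag{NDS}$$
where $x(t)\in\mathbb R^n$ and some of the real matrices $A_k$ may be zero. This is (CDS) with $y=x$ and $z(t)=Dx_t$, as in the product space formulation of [2]. Its difference equation is (DE) with $g(u,v)=u+\sum_kA_kv_k$. Unlike in Section III, no state variable can be added.

The map $\phi\mapsto(\phi,D\phi)$ identifies $\mathcal X^0=C^0([-\theta_p,0],\mathbb R^n)$ with an invariant subspace of $\mathcal X^\infty$. We give $\mathcal X^0$ the induced norm, which is equivalent to the supremum norm. Definition II.1 applies to it by restriction. Put
$$\Delta(s)=I-\sum_kA_ke^{-s\theta_k},\qquad\sigma_D=\sup\{\operatorname{Re}s:\det\Delta(s)=0\},$$
with $\sup\emptyset=-\infty$.

**Theorem IV.1.** *For any $D$ and $f$, if (NDS) is LA on $\mathcal X^\infty$, then $\sigma_D<0$. If it is LA and LS on $\mathcal X^\infty$, then it is UAS. Moreover, the following are equivalent:*

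1. *(NDS) is GAS and UGB on $\mathcal X^\infty$;*
2. *(NDS) is UGAS on $\mathcal X^\infty$;*
3. *(NDS) is UGAS on $\mathcal X^0$.*

The next theorem determines when UGB can be omitted.

**Theorem IV.2.** *Fix the difference operator $D$.*

- *(a) If $\sigma_D\ge0$, no $f$ makes (NDS) GAS on $\mathcal X^\infty$.*
- *(b) The difference equation is deadbeat if and only if $\sigma_D=-\infty$. In that case, GAS on $\mathcal X^\infty$ implies UGAS for every $f$.*
- *(c) If $-\infty<\sigma_D<0$, there is a globally Lipschitz $f$ of class $C^\infty$, using finitely many additional delays, with the following properties on both $\mathcal X^\infty$ and $\mathcal X^0$. The system is GAS, BRS and locally exponentially stable, and $R(r,t)\to\infty$ as $t\to\infty$ for some $r>0$.*

We begin with three observations.

First, let $\xi=(\phi,z_0)\in\mathcal X^\infty$. There are continuous $\phi^j\to\phi$ in $L^1$ with $\|\phi^j\|_\infty\le\|\xi\|$, $\phi^j(0)=z_0$ and $\phi^j(-\theta_k)=0$ for all $k$. Then $\xi_j=(\phi^j,z_0)$ lies in $\mathcal X^0$. By Remark II.4(a),
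$$\|\xi_j\|\le\|\xi\|\quad\text{and}\quad\|\Phi_t\xi\|\le\liminf_j\|\Phi_t\xi_j\|\tag{4}$$
whenever $\Phi_t\xi$ is defined.

Second, $\sigma_D<0$ holds if and only if the continuous solutions of $Dx_t=0$ satisfy $\|x_t\|_\infty\le Me^{-at}\|x_0\|_\infty$ for some $M,a>0$ [7, Section 9.3]. Let $S(t)$ be the solution operator of this equation on $L^\infty$. By (4) with $f=0$ and $z_0=0$, the condition is also equivalent to exponential decay of $\|S(t)\|$.

Third, linearity gives the classical decomposition [6]
$$\Phi_T(\phi,z_0)=(S(T)\phi,0)+\big(x_T(\cdot\,;0,z),z(T)\big),\tag{5}$$
where $x_T(\cdot\,;0,z)$ is the history at time $T$ of $x(\cdot;0,z)$. By (1) and the Arzelà–Ascoli theorem, the last term stays in a compact set when the solutions considered are uniformly bounded on $[0,T]$.

### Proof of Theorem IV.1

*Proof that LA ⇒ $\sigma_D<0$.* Suppose that all states of norm at most $\delta$ are attracted to zero. For $\|\phi\|_\infty\le\delta$, let $u^\phi$ be the $z$-component of the solution from $(\phi,0)$. By Remark II.4(a), Lemma II.5 applies with $x^*=0$ and $\varepsilon=\delta/2$. It gives an input $u$ and a time $N$ such that
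$$|x(t;\pm\psi,u)|\le\delta/2\quad\text{on }(N,\infty),\qquad\text{whenever }\|\psi\|_\infty\le\delta.$$
The difference of these two solutions is $2x(t;\psi,0)$. Thus $\|S(N+\theta_p)\|\le1/2$, and $\|S(t)\|$ decays exponentially.

*Proof that LA and LS ⇒ UAS, and that 1 ⇒ 2.* Since $\sigma_D<0$, we can follow the argument of [6]. Let $\Gamma$ be the union of the orbits starting in the ball of radius $r_0$. In the local case, choose $r_0$ so that $\Gamma$ lies in the closed ball of radius $\delta$. Under 1, take any $r_0$. In both cases $\Gamma$ is bounded and forward invariant, and each point of its closure is attracted to zero.

By (5), $\Phi_T\Gamma$ lies within distance $Ce^{-aT}$ of a compact set, with $C$ independent of $T$. If $\xi_j\in\Gamma$ and $t_j\to\infty$, each set $\Phi_T\Gamma$ contains all but finitely many terms of $(\Phi_{t_j/2}\xi_j)$. This sequence is therefore totally bounded, and Lemma II.6 applies.

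*Proof that 3 ⇒ 2.* By (4), a $\mathcal{KL}$ estimate on $\mathcal X^0$ holds for every solution in $\mathcal X^\infty$ on its interval of existence. Such a solution is then bounded, hence global.

The implications 2 ⇒ 1 and 2 ⇒ 3 are immediate. ∎

### Proof of Theorem IV.2

Part (a) follows from Theorem IV.1.

*Proof of (b).* The entire function $\det\Delta$ has exponential type and tends to $1$ as $s\to+\infty$. If it has finitely many zeros, Hadamard's theorem writes it as a polynomial times $e^{cs}$, and the limit forces $\det\Delta\equiv1$.

Thus $\sigma_D=-\infty$ implies $\operatorname{adj}\Delta(s)\,\Delta(s)=I$. Exponentials are linearly independent, so this identity remains true when each $e^{-s\tau}$ is replaced by the delay operator of length $\tau$. Every solution of $Dx_t=0$ consequently vanishes for $t>(n-1)\theta_p$. The equation is then deadbeat, and $S(n\theta_p)=0$. If the system is GAS, it is BRS. By (5), $\Phi_{n\theta_p}$ maps bounded sets to relatively compact sets, and Lemma II.6 gives UGAS.

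Conversely, a zero of $\det\Delta$ yields an exponential solution of $Dx_t=0$. Its real or imaginary part does not vanish eventually, so the equation is not deadbeat. ∎

For (c), we need a smooth clock that consists of a single variable and cannot run forever, whatever signal drives it.

**Lemma IV.3.** *Let $\alpha>0$ and $\eta(t)=e^{-\alpha t}\cos\pi t$. There is a globally Lipschitz function $H(w,\bar w,\nu,\bar\nu)$ in $C^\infty(\mathbb R^4,\mathbb R)$ such that:*

- *(H1) $H\le-1$ if $1\le w\le2$, and $H=-w$ if $w\le1$ and $\bar w\le1$;*
- *(H2) $H(t,t-1,\pm\eta(t),\pm\eta(t-1))=1\mp\eta(t)$ for $t\ge3$;*
- *(H3) no locally absolutely continuous $w:\mathbb R_+\to[2,\infty)$ and measurable $\nu:\mathbb R_+\to\mathbb R$ satisfy*
$$\dot w(t)=H\big(w(t),w(t-1),\nu(t),\nu(t-1)\big)\qquad(t\ge1).$$

*Proof.* Set
$$\lambda=e^{-\alpha},\qquad K=3/\lambda,\qquad\gamma(w)=\tfrac14e^{-2\alpha w},\qquad\epsilon(w)=\frac{\gamma(w)}{4K}.$$
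We use the smoothed absolute value $\langle a\rangle=\sqrt{a^2+\epsilon(w)^2}-\epsilon(w)$. It is nonnegative and even in $a$, and $|a|-\epsilon(w)\le\langle a\rangle\le|a|$. Define
$$q_1=1-w+\bar w,\qquad q_2=\nu+\lambda\bar\nu,\qquad q_3=|\nu|-|\eta(w)|,$$
$$P=b(w)+K\Big(\langle q_1\rangle+\langle q_2\rangle+\big\langle\langle\nu\rangle-\langle\eta(w)\rangle\big\rangle\Big).$$
The function $P$ is smooth and nonnegative, its gradient is bounded on $\{w\ge0\}$, and
$$b(w)+K(|q_1|+|q_2|+|q_3|)\le P+\gamma(w).\tag{6}$$
For $w\ge0$ we have $|\nu|\le1+|q_3|$, so (6) gives
$$1-\nu-P\le3-b(w).\tag{7}$$

Let $\kappa$ be a smooth, compactly supported function equal to the identity on $[-1,1]$. Put
$$\begin{aligned}
H_0(w,\bar w,\nu,\bar\nu)&=\rho(w)(1-\nu-P)-(1-\rho(w))(w+K\bar w),\\
H(w,\bar w,\nu,\bar\nu)&=H_0\big(w,\rho(\bar w)\bar w,\kappa(\nu),\kappa(\bar\nu)\big).
\end{aligned}$$
The inner substitution is smooth and globally Lipschitz. On its range, $\bar w\ge0$ and $\nu,\bar\nu$ are bounded. The only term of $\nabla H_0$ whose boundedness there is not immediate is
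$$\rho'(w)(1-\nu-P+w+K\bar w).$$
It vanishes unless $1\le w\le2$, and in that case $P-K\bar w$ is bounded. Hence $H$ is globally Lipschitz.

Property (H1) follows from (7) and the definition of $H$. At the points listed in (H2), the substitution is the identity and $P=0$, which proves (H2).

Suppose that $(w,\nu)$ violates (H3). Replacing $\nu$ by $\kappa(\nu)$, we obtain a bounded signal $\nu$ with
$$\dot w=1-\nu-P\qquad(t\ge1).$$
Here $P$ and the $q_i$ are evaluated at $(w(t),w(t-1),\nu(t),\nu(t-1))$. In particular,
$$q_1(t)=\int_{t-1}^t(\nu+P)\qquad(t\ge2).\tag{8}$$
For integers $k\ge2$, put
$$P_k=\int_k^{k+1}P,\qquad Q_k=\int_k^{k+1}(|q_1|+|q_2|+|q_3|),\qquad\gamma_k=\sup_{t\ge k}\gamma(w(t)).$$
The sequence $(\gamma_k)$ is nonincreasing and bounded by $1/4$. By (6), $KQ_k\le P_k+\gamma_k$.

*Step 1: the penalty is small.* For $t\ge3$, identity (8) gives
$$q_1(t)+\lambda q_1(t-1)=\int_{t-1}^tq_2+\int_{t-1}^tP+\lambda\int_{t-2}^{t-1}P.$$
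If $t\in[k+1,k+2]$, the last two terms add up to at least $\lambda P_k$. Integrating over these $t$ yields $\lambda P_k\le Q_k+Q_{k+1}$. Since $K\lambda=3$, we obtain $3P_k\le P_k+P_{k+1}+2\gamma_k$, that is,
$$P_k\le\tfrac12P_{k+1}+\gamma_k.$$
Because $w$ is positive and $\nu$ is bounded, $\int_1^TP=O(T)$, so $P_k=O(k)$. Iterating the last inequality therefore gives
$$P_k\le2\gamma_k,\qquad Q_k\le\gamma_k.\tag{9}$$

*Step 2: it decays faster than $\eta$.* The averages $W_k=\int_k^{k+1}w$ satisfy $W_k-W_{k-1}\ge1-Q_k\ge3/4$. By (7), $\dot w\le3$, so $w(t)\ge W_k-6$ on $[k-1,k]$. Hence $w(t)\ge3t/4-C$ for some $C$, and $\gamma_k=O(\lambda^{3k/2})$. By (9),
$$\sum_k\lambda^{-k}(P_k+Q_k)<\infty.\tag{10}$$

*Step 3: contradiction.* For $s\in(0,1)$, let $\zeta_k(s)=(-\lambda)^{-k}\nu(k+s)$. Then
$$\zeta_k-\zeta_{k-1}=(-\lambda)^{-k}q_2(k+\cdot).$$
By (10), $\zeta_k$ converges in $L^1(0,1)$ to some $\zeta$. In particular, $\nu$ is integrable on $[1,\infty)$. So is $P$, and hence $w(t)-t$ has a finite limit $c$. Now
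$$\lambda^{-k}q_3(k+s)=|\zeta_k(s)|-|\eta(w(k+s)-k)|,$$
and the left-hand side tends to zero in $L^1(0,1)$ by (10). Thus $|\zeta(s)|=|\eta(s+c)|$, so $\zeta\ne0$.

On the other hand, evaluate (8) at $t=k+s$, multiply by $(-\lambda)^{-k}$, and pass to the limit in $L^1(0,1)$ using (10). This gives
$$0=\int_0^s\zeta-\lambda^{-1}\int_s^1\zeta.$$
Differentiating yields $(1+\lambda^{-1})\zeta=0$, a contradiction. ∎

*Proof of (c).* As shown in (b), $\det\Delta$ has infinitely many zeros. Being a nonzero finite sum of real exponentials, it has only finitely many real ones. So it has a zero $s_0=-\alpha+i\omega$ with $\alpha,\omega>0$. After rescaling time, we may assume $\omega=\pi$. After permuting coordinates, we may choose $v\in\mathbb C^n$ with $\Delta(s_0)v=0$ and $v_1=1$.

The function $y^*(t)=\operatorname{Re}(e^{s_0t}v)$ satisfies $Dy^*_t=0$, and its first component is $\eta$. Since $\Delta(0)$ is invertible, there is an affine function $x^*$ with $Dx^*_t=(t,0,\dots,0)$. Let $\ell$ be its first component.

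With the abbreviations $w(t)=(Dx_t)_1$ and $\nu(t)=x_1(t)-\ell(w(t))$, consider
$$\begin{aligned}
\frac d{dt}(Dx_t)_1&=H\big(w(t),w(t-1),\nu(t),\nu(t-1)\big),\\
\frac d{dt}(Dx_t)_i&=-(Dx_t)_i,\qquad2\le i\le n.
\end{aligned}\tag{11}$$
The arguments of $H$ are affine functions of $x(t)$ and of its values at the delays $\theta_k$, $1$ and $1+\theta_k$. So (11) has the form (NDS), with $f$ smooth, globally Lipschitz and zero at the origin. It is BRS by Lemma II.2.

By (H3), each solution satisfies $w(t_0)<2$ for some $t_0\ge0$. By (H1), $w\le1$ from time $t_0+1$ on, and $\dot z=-z$ from time $t_0+2$ on. For small initial states, $\dot z=-z$ holds from time $0$.

Choose $T$ with $\|S(T)\|\le1/2$. Once $\dot z=-z$, formula (5) gives
$$\|x_{t+T}\|_\infty\le\tfrac12\|x_t\|_\infty+C|z(t)|,$$
so the state decays exponentially. Hence (11) is GAS and locally exponentially stable on $\mathcal X^\infty$, and therefore on $\mathcal X^0$.

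Finally, (H2) shows that
$$x^\pm(t)=x^*(t+3)\pm y^*(t+3),\qquad z(t)=(t+3,0,\dots,0)$$
solves (AVG). By (3), $R(r,t)\ge t+3$ on $\mathcal X^\infty$ for some $r$. By (4), the same bound holds on $\mathcal X^0$. ∎

**Remark IV.4.** For $Dx_t=x(t)+ax(t-1)$ with $0<a<1$, take $s_0=\ln a+i\pi$. No rescaling is needed, and (11) involves only the delays $1$ and $2$. This is the example announced in the introduction.

## V. Conclusion

For neutral systems with discrete delays, the two conclusions of [1] separate. Forward completeness on $L^\infty\times\mathbb R^n$ still implies BRS. For a stabilizable difference equation, however, GAS implies UGAS in every closed loop only in the deadbeat case. Any lasting trace of the initial history, however fast it decays, can be used to postpone convergence arbitrarily.

For linear difference operators in Hale's form, this failure is purely global. Local asymptotic stability on $L^\infty\times\mathbb R^n$ is uniform with no assumption on the operator, and uniform boundedness is exactly what GAS lacks to be UGAS.

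Two questions are left open. Theorem IV.2(c) adds delays, and we do not know whether those of $D$ always suffice. Also, Lemmas II.3 and II.5 rely on the delays being finite in number, so difference operators with distributed terms would need other arguments.
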